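# Lower Bounds for Sparsifying Cayley Graphs on Every Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Hsieh, Lee, Mohanty, Putterman, and Zhang (SODA 2026) proved that Cayley graphs over any finite group $G$ have $(1\pm\varepsilon)$ sparsifiers with $\mathrm{polylog}(|G|)/\varepsilon^2$ generators. The best published lower bound that applies to every group is $\Omega(\sqrt{\log|G|})$.

We show that every finite group has a connected, unweighted Cayley graph whose cut sparsifiers need $\Omega(\log|G|/(\varepsilon^2\log\log|G|))$ generators, even if new generators may be used. The bound becomes $\Omega(\log|G|/\varepsilon^2)$ when the alternating composition factors of $G$ have bounded degree, for instance when $G$ is solvable or simple of Lie type. Both bounds hold for $|G|^{-c/(\log\log|G|)^2}\le\varepsilon\le c$, where $c>0$ is an absolute constant. For abelian $G$ and $|G|^{-c}\le\varepsilon\le c$, we show that any data structure approximating all cuts needs $\Omega(\log^2|G|/\varepsilon^2)$ bits, which is tight.

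We also consider linear equations in $n$ Boolean variables over a fixed finite group. Polynomial-size sparsifiers always exist if and only if the group is nilpotent. For each $\delta>0$, some group forces size $2^{n^{1-\delta}}$, against the trivial upper bound $2^n$.

## 1 Introduction

A cut sparsifier replaces a graph by a sparse weighted graph with nearly the same cuts [BK96]. For general $n$-vertex graphs, the cost of doing so is understood: $O(n/\varepsilon^2)$ edges suffice [BSS09], and this is optimal [ACK+16, CKST19].

A Cayley graph is described by its generators, so it is natural to ask for a sparsifier that is again a Cayley graph. This notion is due to Khanna, Putterman, and Sudan [KPS24]. We identify a weighted Cayley graph over $G$ with a function $w:G\to\mathbb R_{\ge0}$ satisfying $w(s)=w(s^{-1})$. Its *generators* are the elements of its support. An unweighted graph $\mathrm{Cay}(G,S)$ corresponds to $w=\mathbf 1_S$. For $T\subseteq G$, let
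$$\mathrm{cut}_w(T)=\sum_{s\in G}w(s)\,\bigl|\{x\in T: xs\notin T\}\bigr|.$$

**Definition 1.1.** A weighted Cayley graph $\tilde w$ is a *$(1\pm\varepsilon)$ cut sparsifier* of $w$ if $\mathrm{cut}_{\tilde w}(T)\in(1\pm\varepsilon)\,\mathrm{cut}_w(T)$ for all $T\subseteq G$.

The generators of $\tilde w$ need not be generators of $w$. Lower bounds under this definition therefore also apply to spectral sparsifiers and to sparsifiers that only reweight.

Hsieh, Lee, Mohanty, Putterman, and Zhang [HLM+26] and, independently, Basu, Kothari, Liu, and Meka [BKLM26] proved that $\mathrm{polylog}(|G|)/\varepsilon^2$ generators suffice on every group. The former ask whether $O(\log|G|/\varepsilon^2)$ suffice, which has since been shown for abelian groups [BKMT26].

Less is known about what a given group requires. Abelian groups need $\Omega(\log|G|)$ generators. By passing to an abelian subgroup, [BKLM26] deduce that every group needs $\Omega(\sqrt{\log|G|})$. This route goes no further, because some $p$-groups have no abelian subgroup of order above $2^{O(\sqrt{\log|G|})}$ (see [Pyb97]). Non-abelian groups can also have constant-degree expanding Cayley graphs, which suggests the following question.

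> *Are there groups on which every Cayley graph can be sparsified to far fewer than $\log|G|/\varepsilon^2$ generators?*

### 1.1 Our Results

We show that no group saves more than a factor $\log\log|G|$, and that any unbounded saving requires large alternating composition factors. Logarithms are to base 2. Let $\mathrm{alt}(G)$ be the least integer $d\ge4$ such that $G$ has no composition factor $\mathrm{Alt}(n)$ with $n>d$.

**Theorem 1.2.** *There is an absolute constant $c>0$ with the following property. Let $G$ be a finite group with $|G|\ge4$, and let $|G|^{-c/(\log\log|G|)^2}\le\varepsilon\le c$. Then $G$ has a symmetric generating set $S$ such that every $(1\pm\varepsilon)$ cut sparsifier of $\mathrm{Cay}(G,S)$ has at least*
$$\frac{c\,\log|G|}{\varepsilon^2\,\log \mathrm{alt}(G)}$$
*generators.*

We always have $\log\mathrm{alt}(G)=O(\log\log|G|)$. For solvable groups and simple groups of Lie type, $\mathrm{alt}(G)$ is bounded. On each of these groups, the bound asked for in [HLM+26] would thus be best possible.

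Next we allow arbitrary data structures. A *cut sketch* is a possibly randomized encoding from which, with probability at least $2/3$, all cuts can be estimated within a factor $1\pm\varepsilon$. An *abelian section* of $G$ is an abelian quotient $H/K$ with $K\trianglelefteq H\le G$.

**Theorem 1.3.** *There is an absolute constant $c>0$ such that, if $G$ has an abelian section $A$ and $|A|^{-c}\le\varepsilon\le c$, then:*

1. *Some unweighted Cayley graph over $G$ needs $\Omega(\log|A|/\varepsilon^2)$ generators in every $(1\pm\varepsilon)$ cut sparsifier.*
2. *Every cut sketch for unweighted Cayley graphs over $G$ uses $\Omega(\log^2|A|/\varepsilon^2)$ bits in the worst case.*

**Remark 1.4 (Tightness).** For abelian $G=A$, both parts are tight, because $O(\log|G|/\varepsilon^2)$ generators suffice [BKMT26, Theorem 1.5]. To store such a sparsifier, round its weights down to multiples of $\varepsilon/|G|^2$. Each cut changes by at most $\varepsilon$, zero cuts stay zero, and each generator takes $O(\log|G|)$ bits.

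Over $\mathbb F_2^n$, Laplacian eigenvalues are proportional to codeword weights [KPS24]. So sketching all codeword weights of a binary linear code of dimension at most $n$ takes $\Omega(n^2/\varepsilon^2)$ bits for $2^{-cn}\le\varepsilon\le c$.

For comparison, Alon's rank bound [Alo09] shows that the complete graph over an abelian group needs $\Omega(\log|G|/(\varepsilon^2\log(1/\varepsilon)))$ generators. We remove the $\log(1/\varepsilon)$ by using other graphs, and prove nothing new about the complete graph. Over $\mathbb F_2^n$, the graph bound of [CKST19] gives $\Omega(n\log n/\varepsilon^2)$ bits for sketching codeword weights when $\varepsilon=\omega(n^{-1/4})$.

Finally, [HLM+26] study systems of *linear equations*
$$C_j(x)=a_{j,1}^{x_1}\cdots a_{j,n}^{x_n},\qquad a_{j,i}\in G,\quad x\in\{0,1\}^n.$$
Here a sparsifier is a reweighted subsystem that preserves $|\{j:C_j(x)\neq1\}|$ within a factor $1\pm\varepsilon$ for every $x$. Let $\mathrm{spr}_G(n,\varepsilon)$ be the least size that suffices for every system. Carathéodory's theorem gives $\mathrm{spr}_G(n,\varepsilon)\le2^n$. The size is $\tilde O(n/\varepsilon^2)$ for a fixed abelian group [KPS25], and $n^{\omega(1)}$ for the non-abelian group of order six [HLM+26].

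**Theorem 1.5.** *Let $G\ne1$ be a fixed finite group, let $\varepsilon\in(0,1)$, and let $n$ be sufficiently large. With constants depending on $G$:*

1. *If $G$ is nilpotent of class $k$, then $\Omega(n^k)\le\mathrm{spr}_G(n,\varepsilon)\le O(n^k\log(n/\varepsilon)/\varepsilon^2)$.*
2. *If $G$ is not nilpotent, then $\mathrm{spr}_G(n,\varepsilon)\ge n^{\Omega(\log n)}$.*
3. *If $G$ is not solvable, then $\mathrm{spr}_G(n,\varepsilon)\ge2^{\Omega(\sqrt n)}$.*
4. *If $G=\mathrm{GL}_{b+1}(\mathbb F_2)$ with $b\ge3$, then $\mathrm{spr}_G(n,\varepsilon)\ge2^{\Omega(n^{1-2/\log(4b)})}$.*

### 1.2 Technical Overview

**One abelian section.** In any large abelian group $A$, we find $n=\Theta(\log|A|)$ elements $u_i$ and a set $V$ of size $|A|^{\Omega(1)}$ with two properties. Character sums over $V$ have at most square-root cancellation on average, and the phases of the $\chi(u_i)$ can be steered independently.

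A hard graph picks $k\approx1/\varepsilon^2$ generators from each translate $u_i+V$. For two very different choices, a typical character sees a difference of about $\sqrt k$ per translate. Aligning the phases gives a total difference of about $n\sqrt k$, which exceeds the permitted error $O(\varepsilon nk)$. This yields $|A|^{\Omega(nk)}$ distinguishable graphs, too many for sparsifiers with $o(nk)$ generators.

**Adding up sections.** Every group has an abelian section of order $|G|^{\Omega(1/\log\log|G|)}$ [Sab21]. For spectral sparsifiers at fixed $\varepsilon$, this and the known abelian bound would already give $\Omega(\log|G|/\log\log|G|)$. Removing the loss for $p$-groups with a single section would require a positive answer to a question of Pyber [Pyb97, ES25].

We avoid that question by making the bounds from a chain of sections add. The cuts that test $H/K$ are unions of cosets of $K$, so they ignore the generators inside $K$. We make the generators outside $H$ negligible by placing many generators in each chosen coset. A sparsifier must then pay separately in each layer $H\setminus K$.

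**Linear equations.** As in [HLM+26], the lower bounds come from group words that compute AND. We shorten these words with techniques of Barrington [Bar89] and Cleve [Cle91].

## 2 Lower Bounds for Cayley Graph Sparsification

We begin with an inequality on abelian groups. We then prove a lower bound for one abelian section, and finally combine sections.

### 2.1 Aligning Character Sums

The next lemma is a finite-group relative of Kashin and Temlyakov's extension of Sidon's inequality [KT98]. Its proof uses the classical method of Riesz products. We write abelian groups additively.

**Lemma 2.1.** *Every sufficiently large finite abelian group $A$ contains elements $u_1,\dots,u_n$ and a set $V$ such that $\frac1{50}\log|A|\le n\le\log|A|$, $|V|\ge|A|^{1/50}$, every $u_i+v$ with $v\in V$ is nonzero, and for all $x_1,\dots,x_n\in\mathbb R^V$,*
$$\max_{\chi\in\hat A}\ \sum_{i=1}^n\sum_{v\in V}x_i(v)\,\mathrm{Re}\,\chi(u_i+v)\ \ge\ \frac1{10}\sum_{i=1}^n\|x_i\|_2. \tag{1}$$

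*Proof.* If the subgroup $\{a:2a=0\}$ has order at least $\sqrt{|A|}$, replace $A$ by this subgroup. This is allowed because characters of a subgroup extend to the whole group. Call this the *binary case*. Let $N$ be the order of $A$ after any replacement. In the non-binary case, each element has fewer than $\sqrt N$ preimages under $a\mapsto2a$.

**Choosing $V$.** Put $M=N^{1/8}$. Let $B$ be a subgroup maximal subject to $|B|\le M$, pick $g\notin B$, and let $t=\lfloor M/|B|\rfloor$. By maximality, $g$ has order greater than $t$ modulo $B$. Define
$$P=B+\{0,\dots,t-1\}g,\qquad Q=B+\{0,\dots,2t-1\}g,\qquad W=B+\{-3t,\dots,3t\}g.$$
Then $|P|\ge M/2$, $|Q|\le2|P|$, $|W|\le7M$, and $Q-Q-P\subseteq W=-W$.

The function $\varphi(a)=|Q\cap(Q-a)|/|Q|$ is supported on $Q-Q$. For $v\in P$, both $P$ and $P+v$ lie in $Q$, so $\varphi(v)\ge1/2$.

Let $V$ be a maximal subset of $P$ in which $a+b=a'+b'$ has no solution in four distinct elements. Maximality gives $P\subseteq V+V-V$. Hence $|V|\ge(M/2)^{1/3}$, which meets the claimed bound.

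**Choosing the $u_i$.** Let $n=\lfloor(\log N)/10\rfloor$. Given $u_1,\dots,u_{i-1}$, the symmetric set
$$X_i=W+\Bigl\{\sum_{j<i}e_ju_j: e_j\in\{-2,\dots,2\}\Bigr\}$$
has size at most $7M\cdot5^n\le7N^{3/8}$. Choose $u_i\notin X_i$, requiring also $2u_i\notin X_i$ in the non-binary case. This excludes at most $14N^{7/8}<N$ elements. Since $u_i\notin W$, every $u_i+v$ is nonzero.

Write $e\cdot u=\sum_je_ju_j$. Considering the last nonzero coefficient, or the last odd one in the binary case, gives the following property.

$(\ast)$ If $e\in\{-2,\dots,2\}^n$ and $e\cdot u\in W$, then $e=0$ in the non-binary case, and every $e_j$ is even in the binary case.

**Bounding one sum.** Let $y_i(v)=\varphi(v)x_i(v)$, extended by zero outside $V$. Put $p_i(\chi)=\sum_vy_i(v)\chi(u_i+v)$. For uniform $\chi$,
$$\mathbb E|p_i|^2=\|y_i\|_2^2,\qquad \mathbb E|p_i|^4=\sum_{a+b=a'+b'}y_i(a)y_i(b)y_i(a')y_i(b').$$
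In each nonzero term, one of the six pairs of variables coincides. Terms with $a=a'$ also have $b=b'$, and contribute $\|y_i\|_2^4$. By Cauchy–Schwarz, terms with $a=b$ contribute in absolute value at most
$$\sum_ay_i(a)^2\sum_{a'}|y_i(a')y_i(2a-a')|\le\|y_i\|_2^4.$$
The other pairs are symmetric to these, so $\mathbb E|p_i|^4\le6\|y_i\|_2^4$. Hölder's inequality now gives
$$\mathbb E|p_i|\ge\frac{(\mathbb E|p_i|^2)^{3/2}}{(\mathbb E|p_i|^4)^{1/2}}\ge\frac{\|y_i\|_2}{\sqrt6}\ge\frac{\|x_i\|_2}5$$
whenever $x_i\neq0$. Fix $\chi_0$ with $\sum_i|p_i(\chi_0)|\ge\frac15\sum_i\|x_i\|_2$.

**Aligning the phases.** Choose unit complex numbers $\sigma_i$ with $\sigma_ip_i(\chi_0)=|p_i(\chi_0)|$. In the binary case all characters are real, and we take $\sigma_i=\pm1$. Consider the nonnegative function
$$D(\chi)=\frac1{|Q|}\Bigl|\sum_{a\in Q}\chi(a)\Bigr|^2\cdot\prod_{j=1}^n\Bigl(1+\mathrm{Re}\bigl(\sigma_j\overline{\chi(u_j)}\bigr)\Bigr).$$
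Expanding and using orthogonality of characters,
$$\mathbb E_\chi[D(\chi)\chi(a)]=\sum_{e\in\{-1,0,1\}^n}\varphi(a-e\cdot u)\prod_{j:e_j\ne0}\frac{\sigma_j^{e_j}}2.$$
For $a=0$, property $(\ast)$ leaves only $e=0$. Thus $\mathbb E D=1$, and $D$ is a probability density.

For $a=u_i+v$, a nonzero term requires $u_i-e\cdot u\in W$. By $(\ast)$, we have $e_j=0$ for $j\ne i$. Also $e_i=1$ in the non-binary case, while $e_i=\pm1$ in the binary case. The sum is therefore $\lambda\sigma_i\varphi(v)$, with $\lambda=1/2$ and $\lambda=1$ respectively. Consequently,
$$\mathbb E_\chi\Bigl[D(\chi)\sum_{i,v}x_i(v)\,(\chi_0\chi)(u_i+v)\Bigr]=\lambda\sum_i\sigma_ip_i(\chi_0)\ge\frac1{10}\sum_i\|x_i\|_2.$$
Taking real parts proves (1). ∎

The sets $\{\pm(u_i+v)\}$ are disjoint for distinct pairs $(i,v)$. Otherwise, coefficients $1$ and $-1$ on two overlapping pairs would make the left side of (1) zero.

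### 2.2 Lower Bounds from One Abelian Section

Fix $K\trianglelefteq H\le G$ with $A=H/K$ abelian. For a weighted Cayley graph $w$ over $G$, write $w(X)=\sum_{s\in X}w(s)$ and
$$F_w(\chi)=\sum_{s\in H\setminus K}w(s)\,\mathrm{Re}\,\chi(sK),\qquad\chi\in\hat A.$$
Cuts of Cayley graphs are known to control their eigenvalues additively [KRS16, CZ17]. We need a version in which the weight inside $K$ contributes no error.

**Lemma 2.2.** *If $\tilde w$ is a $(1\pm\varepsilon)$ cut sparsifier of $w$, then $\|F_{\tilde w}-F_w\|_\infty\le8\varepsilon\,w(G\setminus K)$.*

*Proof.* Fix $\chi$ and $\theta\in\{0,1\}$. Choose $\zeta$ uniformly on the unit circle. Given $\zeta$, form $T\subseteq H$ by including each coset $a\in A$ independently with probability $\frac12(1+\theta\,\mathrm{Re}(\zeta\chi(a)))$. For $x\in H$,
$$\Pr[x\in T,\ xs\notin T]=\begin{cases}0&s\in K,\\ \frac14-\frac\theta8\mathrm{Re}\,\chi(sK)&s\in H\setminus K,\\ \frac12&s\notin H.\end{cases}$$
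Let $E_\theta(w)=\mathbb E[\mathrm{cut}_w(T)]/|H|$. Then $F_w(\chi)=8(E_0(w)-E_1(w))$, and likewise for $\tilde w$. The claim follows from
$$|E_\theta(\tilde w)-E_\theta(w)|\le\varepsilon E_\theta(w)\le\tfrac\varepsilon2\,w(G\setminus K).\qquad∎$$

The next proposition tolerates extra generators, which will let us combine layers. Deriving a size bound by counting rounded sparsifiers follows the approach used for graphs in [ACK+16].

**Proposition 2.3.** *There is an absolute constant $\gamma>0$ such that the following holds. Suppose $|A|^{-\gamma}\le\varepsilon\le\gamma$. Let $1\le\mu\le|K|$ be an integer, and put $m=\mu\log|A|/\varepsilon^2$. There is a family $\mathcal F$ of symmetric subsets of $H\setminus K$, each of size at most $m$, with these properties.*

1. *We have $\log|\mathcal F|\ge\gamma\log^2|A|/\varepsilon^2$, and no member of $\mathcal F$ is a $(1\pm3\varepsilon)$ cut sparsifier of another.*
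2. *Some $S^*\in\mathcal F$ satisfies the following. Let $S\subseteq G$ be any symmetric set with*
$$|S\setminus H|\le\gamma m,\qquad\bigl|(S\cap(H\setminus K))\,\triangle\,S^*\bigr|\le\gamma\varepsilon m. \tag{2}$$
*Then every $(1\pm\varepsilon)$ cut sparsifier of $\mathrm{Cay}(G,S)$ has at least $\gamma\log|A|/\varepsilon^2$ generators in $H\setminus K$.*

*Proof.* We take $\gamma$ sufficiently small, which also forces $|A|$ to be large. The constants in $\Omega(\cdot)$ below do not depend on $\gamma$.

**The family.** Apply Lemma 2.1 and put $k=\lfloor10^{-8}\varepsilon^{-2}\rfloor$. Then $k=\Omega(\varepsilon^{-2})$ and $k\le|A|^{2\gamma}$. So $V$ contains disjoint blocks $V_1,\dots,V_k$ of a common size $q\ge|A|^{1/100}\ge16$.

For each $(i,v)$, choose $\mu$ elements of the coset $u_i+v$, and let $\Lambda_{i,v}$ consist of them and their inverses. These are disjoint symmetric subsets of $H\setminus K$, with sizes in $[\mu,2\mu]$. For a word $z=(z_{i,l})_{i\le n,\,l\le k}$ with $z_{i,l}\in V_l$, let
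$$S_z=\bigcup_{i,l}\Lambda_{i,z_{i,l}},\qquad F_z=F_{\mathbf 1_{S_z}}.$$
Then $|S_z|\le2\mu nk\le m$.

At most $2^{nk}q^{nk/2}$ words lie within Hamming distance $nk/2$ of a given word. Greedy selection therefore gives a set $Z$ of words with pairwise distance at least $nk/2$ and $|Z|\ge(\sqrt q/2)^{nk}\ge q^{nk/4}$. Let $\mathcal F=\{S_z:z\in Z\}$. We have
$$\log|\mathcal F|=\log|Z|=\Omega(\log^2|A|/\varepsilon^2). \tag{3}$$

**Separation.** Take distinct $z,z'\in Z$, and let $t_i\le k$ count their differences in row $i$. The function $F_z-F_{z'}$ has the form in (1), where $x_i$ has $2t_i$ entries of absolute value at least $\mu$. Thus $\|x_i\|_2\ge\mu\sqrt{t_i}\ge\mu t_i/\sqrt k$, and
$$\|F_z-F_{z'}\|_\infty\ge\Delta:=\mu n\sqrt k/20. \tag{4}$$
Since $\varepsilon\sqrt k\le10^{-4}$ and $\Delta=\Omega(\varepsilon m)$, for small $\gamma$ we have
$$\varepsilon|S_z|\le\Delta/250,\qquad\gamma\varepsilon m\le\Delta/250. \tag{5}$$
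If $S_{z'}$ were a $(1\pm3\varepsilon)$ cut sparsifier of $S_z$, Lemma 2.2 would bound the left side of (4) by $24\Delta/250$. This proves part 1.

**Counting sparsifiers.** Let $t=\gamma\log|A|/\varepsilon^2$, and suppose part 2 fails. Then each $z\in Z$ has a set $S$ satisfying (2) with $S^*=S_z$, and a sparsifier $\tilde w$ of $S$ with fewer than $t$ generators in $H\setminus K$.

By (2) and (5), $\varepsilon|S\setminus K|\le3\Delta/250$ and $\|F_{\mathbf 1_S}-F_z\|_\infty\le\Delta/250$. Lemma 2.2 gives
$$\|F_{\tilde w}-F_z\|_\infty\le\frac{24\Delta}{250}+\frac\Delta{250}=\frac\Delta{10}.$$
At the trivial character, this implies $\tilde w(H\setminus K)\le|S_z|+\Delta/10\le\Delta/\varepsilon$.

Round the weights in $H\setminus K$ down to multiples of $\Delta/(10t)$. The resulting function on $\hat A$ is within $\Delta/5$ of $F_z$, so by (4) it determines $z$. After padding with zero weights, it is specified by $\lfloor t\rfloor$ pairs, each an element of $A$ and an integer in $[0,10t/\varepsilon]$. Since $10t/\varepsilon+1\le|A|$, we get
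$$\log|Z|\le2t\log|A|=2\gamma\log^2|A|/\varepsilon^2.$$
This contradicts (3) when $\gamma$ is small. ∎

*Proof of Theorem 1.3.* Take $\mu=1$. Part 1 follows by setting $S=S^*$. For part 2, fix the randomness of the sketch so that it succeeds on at least two thirds of $\mathcal F$. Two such graphs with the same encoding would be $(1\pm3\varepsilon)$ cut sparsifiers of each other. So there are at least $2|\mathcal F|/3$ distinct encodings. ∎

### 2.3 Generalizing to Every Group

We use four facts from group theory. The last two depend on the classification of finite simple groups.

**(G1)** A solvable group of composition length $\ell\ge2$ has derived length $O(\log\ell)$ [Gla89].

**(G2)** Every strictly increasing chain of subgroups of $\mathrm{Sym}(n)$ has length at most $2n$ [Bab86].

**(G3)** If $P\le\mathrm{Sym}(n)$ and $\mathrm{alt}(P)\le d$, then $|P|\le(d!)^{(n-1)/(d-1)}\le d^{\,n}$ [Mar02, Corollary 1.5].

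**(G4)** A non-abelian finite simple group $T$ that is not alternating has an abelian subgroup $B$ with $\log|\mathrm{Aut}(T)|=O(\log|B|)$.

Fact (G4) is standard, and we recall why it holds. The group $T$ is generated by two elements [AG84], so $|\mathrm{Aut}(T)|\le|T|^2$. Finitely many exceptions do not matter, so assume $T$ has Lie type over $\mathbb F_q$. In bounded rank, $|T|=q^{O(1)}$, and the center of a Sylow subgroup in the defining characteristic has order $q^{\Omega(1)}$. In large rank $\rho$, the group is classical of order $q^{O(\rho^2)}$. The block matrices $\left(\begin{smallmatrix}I&X\\0&I\end{smallmatrix}\right)$ then give an abelian subgroup of order $q^{\Omega(\rho^2)}$. When $T$ preserves a form, one takes those that are isometries of a maximal hyperbolic subspace.

The reduction to the solvable radical and the socle in the next proof is also standard; compare [Pyb97, Sab21].

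**Lemma 2.4.** *There is an absolute constant $C$ such that every finite group $G$ with $|G|\ge4$ has subgroups*
$$K_1\trianglelefteq H_1\le K_2\trianglelefteq H_2\le\dots\le K_r\trianglelefteq H_r$$
*with abelian quotients $A_j=H_j/K_j$ and $r\le C\log\log|G|$. Moreover, the sum $\Sigma=\sum_j\log|A_j|$ satisfies $\log|G|\le C\,\Sigma\log\mathrm{alt}(G)$, and $G$ is generated by at most $C\Sigma$ elements.*

*Proof.* Let $d=\mathrm{alt}(G)$, and let $R$ be the largest solvable normal subgroup of $G$. By (G1), the derived series of $R$ supplies $O(\log\log|G|)$ sections. Their contribution to $\Sigma$ is $\log|R|$. If $R=G$, we are done.

Otherwise, the socle of $G/R$ is a product $T_1\times\dots\times T_\tau$ of non-abelian simple groups, and its centralizer is trivial. So $G/R$ has a normal subgroup embedding in $\prod_i\mathrm{Aut}(T_i)$, with quotient $P\le\mathrm{Sym}(\tau)$. Let $B_i$ be a largest abelian subgroup of $T_i$, and let $\beta_i=\log|B_i|\ge1$. Add one last section, with $K_r=R$ and $H_r/R=\prod_iB_i$. Then $\Sigma=\log|R|+\sum_i\beta_i$.

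If $T_i=\mathrm{Alt}(n)$, then $n\le d$, disjoint 3-cycles give $\beta_i=\Omega(n)$, and $\mathrm{Sym}(n)$ has index at most two in $\mathrm{Aut}(T_i)$. Together with (G4), this gives $\log|\mathrm{Aut}(T_i)|=O(\beta_i\log d)$ for every $i$. By (G3), $\log|P|\le\tau\log d$. Summing, $\log|G|=O(\Sigma\log d)$.

Finally, let $\ell(X)$ be the length of a longest subgroup chain in $X$. It is at most $\log|X|$, is monotone under taking subgroups, and is subadditive in extensions. By (G2) and (G4), $\ell(\mathrm{Aut}(T_i))=O(\beta_i)$ and $\ell(P)\le2\tau$. So $\ell(G)=O(\Sigma)$, and $G$ is generated by at most $\ell(G)$ elements. ∎

*Proof of Theorem 1.2.* Take $c$ sufficiently small, so that the hypothesis forces $L=\lceil\log|G|\rceil$ to be large. Apply Lemma 2.4. Then $r=O(\log L)$ and $\Omega(L/\log L)\le\Sigma\le L$. Fix a symmetric generating set $S_0$ with $|S_0|\le2C\Sigma$.

Call an index $j$ *large* if $\log|A_j|\ge\Sigma/(4r)$. This threshold is $\Omega(L/\log^2L)$. Our range of $\varepsilon$ therefore lets us apply Proposition 2.3 to every large section.

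**Case 1: some $\log|A_j|\ge\Sigma/4$.** Apply the proposition to this section with $\mu=1$, and let $S=S^*\cup S_0$. Condition (2) holds because
$$|S_0|\le8C\log|A_j|=8C\varepsilon^2m\le\gamma\varepsilon m.$$
Every sparsifier thus has at least $\gamma\Sigma/(4\varepsilon^2)$ generators.

**Case 2: every $\log|A_j|<\Sigma/4$.** Let $j_0$ be the first index with $\sum_{j\le j_0}\log|A_j|\ge\Sigma/4$. This partial sum is less than $\Sigma/2$. The indices that are not large contribute at most $\Sigma/4$ in total. So the set $J$ of large indices greater than $j_0$ satisfies
$$\sum_{j\in J}\log|A_j|\ge\Sigma/4.$$
For $j\in J$, put $\mu_j=L^{2(r-j+1)}$. Then
$$\mu_j\le2^{O(\log^2L)}\le2^{\Sigma/4}\le|H_{j_0}|\le|K_j|.$$
Proposition 2.3 therefore supplies $S_j^*\subseteq H_j\setminus K_j$ of size at most $m_j=\mu_j\log|A_j|/\varepsilon^2$. Define
$$S=S_0\cup\bigcup_{j\in J}S_j^*.$$

We check (2) for each $j\in J$. The sets $S_i^*$ with $i<j$ lie inside $K_j$. Those with $i>j$ lie outside $H_j$, and their total size is at most
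$$\sum_{i\in J,\,i>j}\frac{\mu_iL}{\varepsilon^2}\le\frac{2\mu_j}{L\varepsilon^2}\le\frac{2m_j}L\le\frac{\gamma m_j}2.$$
Also $\varepsilon m_j\ge L^2$, so $|S_0|\le2CL\le\gamma\varepsilon m_j/2$. Both conditions in (2) follow.

Hence every sparsifier of $\mathrm{Cay}(G,S)$ has at least $\gamma\log|A_j|/\varepsilon^2$ generators in $H_j\setminus K_j$ for each $j\in J$. These sets are disjoint, so the total is at least $\gamma\Sigma/(4\varepsilon^2)$.

In both cases $S$ generates $G$. The bound $\Sigma\ge\log|G|/(C\log\mathrm{alt}(G))$ finishes the proof. ∎

**Remark 2.5.** For $\mathrm{Sym}(n)$, Theorem 1.2 gives $\Omega(n/\varepsilon^2)$, while $\log|G|=\Theta(n\log n)$. We do not determine whether the factor $\log\mathrm{alt}(G)$ is necessary.

## 3 Sparsifying Linear Equations over Finite Groups

An *AND program* for $g\in G$, of arity $r$ and length $\ell$, is a product $g_1^{y_{i_1}}\cdots g_\ell^{y_{i_\ell}}$ in variables $y\in\{0,1\}^r$ that equals $g$ at the all-ones input and $1$ at every other input. The next lemma is a direct form of the reduction used in [KPS25, HLM+26].

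**Lemma 3.1.** *If some $g\ne1$ has an AND program of arity $r$ and length $\ell\le n$, then $\mathrm{spr}_G(n,\varepsilon)\ge\lfloor n/\ell\rfloor^r$ for every $\varepsilon\in(0,1)$.*

*Proof.* Let $N=\lfloor n/\ell\rfloor$. Name the first $\ell N$ variables $x_{t,v}$, with $(t,v)\in[\ell]\times[N]$ in lexicographic order. For $a\in[N]^r$, give the equation $C_a$ coefficient $g_t$ at $x_{t,a_{i_t}}$ for each $t$, and coefficient $1$ elsewhere.

For $a'\in[N]^r$, consider the input $x_{t,v}=\mathbf 1[v=a'_{i_t}]$. On it, $C_a$ evaluates the program at $y_i=\mathbf 1[a_i=a'_i]$. So $C_{a'}$ is the only equation with value different from $1$, and every sparsifier must keep it. ∎

For the upper bound we use Quanrud's quotient sparsification theorem.

**Theorem 3.2 ([Qua24]).** *Let $f:2^{[m]}\to\mathbb R_{\ge0}$ be monotone and submodular, with $f(\emptyset)=0$ and every marginal value either $0$ or at least $1$. Put $\rho=f([m])$. Call $J$ closed if $f(J\cup\{j\})>f(J)$ for all $j\notin J$. For any nonnegative weights on $[m]$, there is a reweighting with $O(\rho\log(2+m\rho)/\varepsilon^2)$ nonzero entries that preserves the weight of the complement of every closed set within a factor $1\pm\varepsilon$.*

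*Proof of Theorem 1.5.*

**The upper bound in part 1.** Merge repeated equations into weighted ones, leaving $m\le|G|^n$ equations. Let $\Gamma\le G^m$ be generated by the $n$ columns $(a_{j,i})_{j\le m}$. It has nilpotency class at most $k$ and exponent dividing $|G|$. Its $i$th lower central factor is generated by at most $n^i$ commutators, so $\log|\Gamma|=O(n^k)$.

Let $f(J)=\log|\Gamma_J|$, where $\Gamma_J$ is the projection of $\Gamma$ to the coordinates in $J$. This is the entropy of those coordinates of a uniform element of $\Gamma$, so $f$ is monotone and submodular. Each marginal is the logarithm of the order of a kernel, and hence is $0$ or at least $1$.

For every $x$, the tuple $(C_j(x))_j$ lies in $\Gamma$. Let $J=\{j:C_j(x)=1\}$. For $j\notin J$, this tuple projects to a nontrivial element of the kernel of $\Gamma_{J\cup\{j\}}\to\Gamma_J$. So $J$ is closed.

Apply Theorem 3.2 twice, with accuracy $\varepsilon/3$ each time. The first application leaves $O(n^{k+1}/\varepsilon^2)$ equations, and the second leaves $O(n^k\log(n/\varepsilon)/\varepsilon^2)$.

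**The lower bounds in parts 1–3.** Inverting or conjugating a program preserves its length. Given AND programs for $g$ and $h$ on disjoint variables, their commutator is an AND program for $[g,h]$. Its length is twice the sum of their lengths.

In particular, a left-normed commutator $[g_1,\dots,g_r]$ has an AND program of arity $r$ and length $3\cdot2^{r-1}-2$. These commutators generate the $r$th term of the lower central series. If $G$ has class $k$, one of them is nontrivial for $r=k$, and Lemma 3.1 gives $\Omega(n^k)$. If $G$ is not nilpotent, one is nontrivial for every $r$. Taking $r=\lfloor(\log n)/2\rfloor$ gives $n^{\Omega(\log n)}$. This is the construction of [HLM+26], run in a general group and to a larger arity.

For part 3 we use balanced commutators, as in [Bar89]. Those of depth $h$ generate the $h$th derived subgroup, so a non-solvable group has a nontrivial one for every $h$. Its program has arity $2^h$ and length $4^h$. Taking the largest $h$ with $2\cdot4^h\le n$ gives the bound $2^{2^h}=2^{\Omega(\sqrt n)}$.

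**Part 4.** Following the idea of [Cle91], we combine $b$ programs while using each at most four times. Let $e_0,\dots,e_b$ be the standard basis of $\mathbb F_2^{b+1}$. The matrices $I+e_ie_j^\top$ with $i\ne j$ are all conjugate. Suppose they have AND programs of arity $r$ and length $\ell$, as they do for $r=\ell=1$.

Take $b$ disjoint blocks of $r$ variables, and let $f_i$ be the AND of block $i$. Each matrix $X_i=I+f_ie_{i-1}e_i^\top$ is computed by a program of length $\ell$. Put $U=X_2\cdots X_{b-1}$ and $v=Ue_{b-1}$. Then $v_1=f_2\cdots f_{b-1}$, $v_b=0$, and $e_b^\top U^{-1}=e_b^\top$. Therefore
$$Y:=UX_bU^{-1}=I+f_b\,v\,e_b^\top.$$
The matrices $P=X_1-I$ and $Q=Y-I$ satisfy $P^2=Q^2=QP=0$. In characteristic two, this gives
$$X_1YX_1Y=I+PQ=I+f_1\cdots f_b\,e_0e_b^\top.$$
This is an AND program of arity $br$ and length at most $4b\ell$.

After $h$ rounds, the arity is $b^h$ and the length is at most $(4b)^h$. Take the largest $h$ with $2(4b)^h\le n$. Lemma 3.1 gives the bound $2^{b^h}$, where $b^h=\Omega(n^{\log b/\log(4b)})=\Omega(n^{1-2/\log(4b)})$. ∎
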